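# On Attention Updates and Constant Shifts: A Proof Without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer block can be adapted by changing its attention or by adding a constant vector to its output. Can the first reproduce the second? Gröger, Wen and Brbić (2026) proved that it cannot, using four limits and the derivative of the MLP. We give a shorter proof with one limit and no derivative. On an input that repeats one vector, the attention weights drop out, so we can solve a linear system for an input on which the two adaptations differ. The proof needs the MLP to be only continuous, and thus also covers ReLU.

## 1 Introduction

Many adaptation methods act inside attention. They train its biases (Ben Zaken et al., 2022), add low-rank matrices to its projections (Hu et al., 2022), or offset its heads (Yin et al., 2024). The *shift adapter* studied by Gröger et al. (2026) acts after the block, where it adds one vector $b$ to every hidden state. Their study is mostly empirical, and its main theorem (Appendix B.3) states that no change of attention acts as a nonzero shift adapter. Its other two formal results are a mean–variance decomposition and an instance of the chain rule.

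But how much analysis does this theorem need? The original proof, the only one we know of, first scales the input to show that attention itself would have to add $b$. The unchanged attention output then still appears inside the argument of the MLP. The proof removes it with a difference quotient, integrates the resulting derivative along lines, follows these lines to infinity, and treats the exceptional line by approximation.

We keep the scaling step and replace the rest by the choice of one input. The attention output does not have to be removed, because we can compensate for it exactly.

> **One repeated vector suffices.** For every $b\neq0$, there is a ray along which adding $b$ always changes the output of the MLP. An input that repeats one vector puts the hidden state on this ray.

The complete proof is in Section 3. Section 4 gives two implications.

## 2 The field of an attention update

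**Notation.** We use the pre-norm block of Gröger et al. (2026). Fix a length $T\ge1$ and a width $d\ge2$. An input is any sequence $H=(h_1,\dots,h_T)$ of nonzero vectors in $\mathbb R^d$.

- *Normalization.* RMSNorm (Zhang and Sennrich, 2019) is $\mathrm{Norm}(h)=\Gamma h/\|h\|$, where the diagonal matrix $\Gamma$ collects the factor $\sqrt d$ and any learned gain. We write $u_j=\mathrm{Norm}(h_j)$ and $U=(u_1,\dots,u_T)$.
- *Attention.* The output at position $t$ is
$$
\mathrm{Attn}_t(U)=\sum_{\text{heads}}W_O\sum_{j\le t}\alpha_{tj}\,(W_Vu_j+b_V),\qquad \sum_{j\le t}\alpha_{tj}=1. \tag{1}
$$
The weights $\alpha_{tj}$ are functions of $U$. Queries, keys and rotary embeddings enter only through them.
- *MLP.* The map $g(y)=\mathrm{MLP}(\mathrm{Norm}(y))$ on $\mathbb R^d\setminus\{0\}$ satisfies $g(\lambda y)=g(y)$ for $\lambda>0$. We assume that $g$ is continuous and not constant. The original statement also assumes that it is differentiable.

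**The field.** The hidden state after attention is $y=h_t+\mathrm{Attn}_t(U)$, and the block returns $y+g(y)$. An update of attention adds a vector $\Delta=\Delta\mathrm{Attn}_t(U)$ to $y$. Its *field* is the resulting change of the block output,
$$
F_t(H)=\Delta+g(y+\Delta)-g(y), \tag{2}
$$
which is defined when $y$ and $y+\Delta$ are nonzero. A shift adapter has the constant field $b$.

## 3 Separating attention from a shift with one input

**Proposition 1 (A constant field forces a zero update).** *Suppose that an update of attention has $F_t(H)=b$ for all $H$ and $t$ at which the field is defined. Then $b=0$, and $\Delta\mathrm{Attn}_t(U)=0$ for every input and position.*

**Proof idea.** Scaling shows that adding $b$ to $y$ must leave the MLP unchanged. But adding $b$ turns $y$ toward $b$. We therefore place $y$ at the last direction, on the way to $b$, in which the MLP takes a given value.

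**Proof.** *Step 1: the update equals $b$.* Replace $H$ by $\lambda H$ and let $\lambda\to\infty$. Then $U$ and $\Delta$ stay fixed, while $y/\lambda$ and $(y+\Delta)/\lambda$ tend to $h_t\ne0$. Both $g$ terms in (2) tend to $g(h_t)$, so $\Delta=b$ for every $H$ and $t$. Hence every input with $y\ne0$ and $y+b\neq0$ satisfies
$$
g(y+b)=g(y). \tag{3}
$$

*Step 2: one input rules out $b\ne0$.* Suppose that $b\neq0$. The set where $g\ne g(b)$ is open and nonempty, so, as $d\ge2$, it contains a point $x\notin\mathbb Rb$. The segment from $x$ to $b$ avoids $0$. By continuity it has a last point $w$ with $g(w)=g(x)$, and $w\neq b$. For $s>0$, the point $(sw+b)/(s+1)$ comes later on the segment, so
$$
g(sw+b)\neq g(sw)\qquad\text{for every }s>0. \tag{4}
$$

Now take $H=(re,\dots,re)$ with $r>0$ and $\|e\|=1$. Every $u_j$ equals $\Gamma e$, so the weights drop out of (1):
$$
y=(rI+M)e+c,\qquad M=\sum_{\text{heads}}W_OW_V\Gamma,\qquad c=\sum_{\text{heads}}W_Ob_V .
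$$
Fix $r>\|M\|_{\mathrm{op}}+\|c\|$, so that $rI+M$ is invertible and $\|(rI+M)^{-1}c\|<1$. The equation $y=sw$ has the solution
$$
e=(rI+M)^{-1}(sw-c).
$$
Its norm is below $1$ at $s=0$ and is unbounded in $s$, so it equals $1$ for some $s>0$. On this input, (4) contradicts (3). Thus $\Delta=b=0$. ∎

**What the proposition covers.**

- *Methods.* The proof allows $\Delta\mathrm{Attn}_t$ to be any function of $U$. This includes all changes of attention biases and weights, LoRA, and LoFiT.
- *Other attention layers.* The form (1), which is the one Gröger et al. (2026) write down, is used only to reach $y=sw$. Some of their models contain gated linear attention. Appendix A.1 reaches $y=sw$ for these and all other continuous layers, and the rest of the proof is unchanged.

## 4 Implications of the repeated input

Gröger et al. (2026) point out two assumptions behind their proof: *(i)* a differentiable MLP, and *(ii)* an exactly scale-invariant RMSNorm. Neither is needed to rule out a nonzero shift.

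**Implications on the activation.** Proposition 1 applies as it stands to ReLU, gated ReLU, and every other continuous activation.

**Implications on the normalization.** Implementations of RMSNorm add a small positive constant under the square root, which breaks scale invariance. On repeated inputs, however, attention is still affine in the normalized vector. This is enough to show that a constant field is zero (Appendix A.2).

## 5 Related work

**Attention updates and shifts.** Proposition 1 for differentiable $g$ is due to Gröger et al. (2026), and Step 1 is their argument. They also use that adding multiples of $b$ turns a vector toward $b$ and, when discussing value biases, that the attention weights sum to one. Our contribution is Step 2, which replaces their second and third steps. Adila et al. (2026) compare weight updates and activation shifts to first order and argue for steering after the block. Taimeskhanov et al. (2026) use the boundedness of normalized sublayers to study very large shifts.

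**Reaching a prescribed hidden state.** Jiang and Haghtalab (2025, Theorem 3.1) use Brouwer's theorem to show that continuous residual sublayers with pre-normalization are surjective. The proof in Section 3 needs to reach only one ray, for which a linear system suffices. The fixed-point argument in our appendix follows theirs. That attention is affine on identical tokens is a standard observation, and the products $W_OW_V$ in $M$ are the OV matrices of Elhage et al. (2021).

## 6 Conclusion

We gave a short proof that an update of attention cannot add a nonzero constant to the output of a block. After the scaling step, one input that repeats a single vector gives the contradiction, and continuity is the only regularity the MLP needs.

## References

- D. Adila, J. Cooper, A. Yun, A. Trost, and F. Sala. Weight updates as activation shifts: A principled framework for steering. *ICML*, 2026. arXiv:2603.00425.
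- E. Ben Zaken, Y. Goldberg, and S. Ravfogel. BitFit: Simple parameter-efficient fine-tuning for transformer-based masked language-models. *ACL*, 2022.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- F. Gröger, S. Wen, and M. Brbić. On potentiality and actuality of foundation models. arXiv:2611.32991, 2026.
- E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- H. Jiang and N. Haghtalab. On surjectivity of neural networks: Can you elicit any behavior from your model? arXiv:2508.19445, 2025.
- M. Taimeskhanov, S. Vaiter, and D. Garreau. Towards understanding steering strength. *ICML*, 2026. arXiv:2602.02712.
- F. Yin, X. Ye, and G. Durrett. LoFiT: Localized fine-tuning on LLM representations. *NeurIPS*, 2024.
- B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

## A Proofs of the extensions

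Proposition 1 does not depend on this appendix. Here we use Brouwer's fixed-point theorem: every continuous map from a closed ball in $\mathbb R^d$ to itself has a fixed point.

### A.1 Other attention layers

**Lemma 2 (Continuous attention reaches every ray).** *Let $\mathrm{Attn}_t$ be any continuous function of $U$, and let $w\neq0$. Then some input has $y=sw$ with $s>0$.*

**Proof.** Let $A(h)$ be the attention output at position $t$ on the input $(h,\dots,h)$. It is a continuous function of $h/\|h\|$, so $\|A\|\le R$ for some $R>0$. Choose $s>R/\|w\|$. The closed ball of radius $R$ around $sw$ avoids $0$, and $h\mapsto sw-A(h)$ maps it to itself. A fixed point has $y=h+A(h)=sw$. ∎

**Remark 3 (Discontinuous maps).** For differentiable $g$, the original argument also applies when attention is replaced by a discontinuous function of $U$. None of the layers above is of this kind, but the case follows from (4) and the original derivative computation at a single point. Since $g(w+b)\ne g(w)$, some $z$ between $w$ and $w+b$ has $Dg(z)b\neq0$. On the input $(\lambda z,\dots,\lambda z)$ we get $g(y+b)-g(y)=Dg(z)b/\lambda+o(1/\lambda)$, which contradicts (3).

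### A.2 RMSNorm with a stabilizing constant

Let $n(h)=h/\sqrt{\|h\|^2+\varepsilon}$ with $\varepsilon>0$. We now take $u_j=\Gamma n(h_j)$ and $g(y)=m(n(y))$, where the continuous map $m:\mathbb R^d\to\mathbb R^d$ is the MLP together with its gain.

**Proposition 4 (The constant does not allow a shift).** *Suppose that $g$ is not constant, and that attention has the form (1) before and after the update. If $F_t(H)=b$ for all $H$ and $t$, then $b=0$.*

**Proof.** On the input $(h,\dots,h)$, we have $y=h+Mn(h)+c$ and $\Delta=M'n(h)+c'$ for a fixed matrix $M'$ and vector $c'$. The field is continuous in $h$, so it equals $b$ also at $h=0$.

Put $h=\lambda e$ with $\|e\|=1$ and let $\lambda\to\infty$. Then $n(h)$, $n(y)$ and $n(y+\Delta)$ all tend to $e$, so (2) gives $M'e+c'=b$. Comparing $e$ with $-e$ shows that $c'=b$ and $M'=0$. Thus $g(y+b)=g(y)$ on all repeated inputs.

Every $z\in\mathbb R^d$ occurs as such a $y$, because the bounded continuous map $h\mapsto z-Mn(h)-c$ sends a large closed ball to itself and so has a fixed point. If $b\neq0$, then for every $z$,
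$$
g(z)=g(z+kb)\longrightarrow m(b/\|b\|)\qquad\text{as the integer }k\to\infty .
$$
This makes $g$ constant, a contradiction. ∎
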